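# Equal predictability and the cost of fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk assessment tools are often defended on the ground that they have the same AUC in every group. We ask how much a fairness constraint can cost when this is true. Cost is measured by the factor by which the constraint multiplies the smallest attainable misclassification loss, in the worst case over group sizes and risk distributions.

Suppose all groups have the same base rate and the same AUC $A$, and fix the base rate and the cost of detention. For statistical parity the factor is bounded, and we find the best bound that holds for all $A$. For predictive equality (equal false positive rates) it grows like $(1-A)^{-1/3}$, and we determine it to within an additive 1 once $A$ passes an explicit cutoff. For conditional statistical parity, with worst-case legitimate factors, it is exactly $1/(2-2A)$.

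We then allow any fixed base rates. Consider a smooth parity criterion that perfect decisions satisfy, and whose gradient in the two error rates is nonzero at perfect decisions and has the same signs in all groups. As $A\to1$, its worst-case factor has order $1$, $(1-A)^{-1/3}$ or $(1-A)^{-1/2}$, and the signs decide which.

## 1 Introduction

A court that uses a risk score must decide how high a score warrants detention. Corbett-Davies, Pierson, Feller, Goel and Huq [4] showed that one threshold for everyone gives the best balance between crime and detention, while three common fairness constraints call for thresholds that vary by group. In data from Broward County, they estimated that statistical parity would increase violent crime by released defendants by 9%, predictive equality by 7%, and conditional statistical parity by 4%.

One might blame such costs on differences in base rates, or on a model that predicts better for one group than for another. Their paper suggests that neither explanation is complete. It gives two simulated groups with equal base rates for which a single threshold still produces disparities, and it notes that AUCs in Broward County are similar across races. It also proposes collecting more data, and so lowering error rates, as a partial remedy. These observations leave a quantitative question open. If groups are equally risky and equally predictable, how large can the cost of fairness be, and what happens to it as predictions improve?

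Here we answer this question for all three constraints. We compare the loss of the best fair rule with the loss of the best unconstrained rule. For statistical parity, this ratio stays bounded as the common AUC $A$ approaches one. For predictive equality it does not, even though perfect decisions satisfy the constraint. Its worst case grows as $(1-A)^{-1/3}$, and we find the leading constant. For conditional statistical parity, the worst case grows as $(1-A)^{-1}$. At high accuracy, the worst-case ranking is thus the reverse of the ranking observed in Broward County.

The cube root is one case of a general classification. Under the regularity conditions of Section 6, and for any fixed base rates, a parity criterion that perfect decisions satisfy has one of only three growth exponents. The exponent is $0$ if false positives and false negatives move the criterion in opposite directions, $1/2$ if they move it in the same direction, and $1/3$ if only one of them matters to first order.

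These results concern relative loss, and the unbounded ratio for predictive equality requires a small group. The costs are still material at ordinary accuracy. When the threshold equals the common base rate and the common AUC is 0.75, predictive equality can increase loss by a third, and by no more.

## 2 Background

### 2.1 Measuring the cost of fairness

We use the setting of [4]. A defendant has visible attributes $X$, which determine membership in one of finitely many groups. The outcome $Y\in\{0,1\}$ records whether the defendant would offend if released. Group $g$ has population share $w_g>0$ and base rate $m_g=\Pr(Y=1\mid g)\in(0,1)$.

A decision rule $d(X)\in[0,1]$ gives the probability of detention. Its false positive and false negative rates in group $g$ are
$$\alpha_g=\mathbb E[d\mid Y=0,g],\qquad \beta_g=\mathbb E[1-d\mid Y=1,g].$$
We consider three constraints.

1. *Statistical parity* requires $\mathbb E[d\mid g]$ to be the same in all groups.
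2. *Predictive equality* requires $\alpha_g$ to be the same in all groups. It holds *with tolerance* $\delta$ if these rates differ by at most $\delta$.
3. *Conditional statistical parity* requires statistical parity within each level of some designated legitimate factors $\ell(X)$.

Given a cost of detention $c\in(0,1)$, the immediate utility of a rule is $\mathbb E[(Y-c)d]$. Someone who knew $Y$ would obtain $(1-c)\mathbb E[Y]$. We call the shortfall from this ideal the *loss*:
$$L(d)=\sum_g w_g\big[c(1-m_g)\alpha_g+(1-c)m_g\beta_g\big].\tag{1}$$
Write $p=\Pr(Y=1\mid X)$. Loss is minimized by the single-threshold rule $d^*$, which detains when $p\ge c$.

**Definition 2.1 (Cost ratio).** The cost ratio of a constraint in a population is the infimum of $L(d)/L(d^*)$ over rules $d$ that satisfy the constraint.

Let $T_g(\alpha)$ be the smallest false negative rate attainable in group $g$ at false positive rate $\alpha$. By the Neyman–Pearson lemma, $1-T_g$ is the ROC curve of $p$ in that group, with ties broken at random. The function $T_g$ is continuous, convex and nonincreasing, and $0\le T_g(\alpha)\le1-\alpha$.

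**Definition 2.2 (Equal predictability).** Groups are equally predictable if $p$ has the same AUC $A\in(1/2,1)$ in each of them. We write $\varepsilon=2(1-A)\in(0,1)$, so that $\int_0^1T_g=\varepsilon/2$ for every $g$.

Taking $X$ to consist of a published score and group membership, this covers any score that is calibrated within groups and has equal AUCs. Equality of AUCs is the property that the developers of COMPAS call accuracy equity [6].

### 2.2 Related work

Optimal fair rules for a given population are well understood [4, 9, 11, 14]. We take the description of attainable error rates, and the use of randomization to move among them, from Hardt, Price and Srebro [9].

The best-known obstructions to fairness depend on unequal base rates. This is true of the incompatibility theorems of Kleinberg, Mullainathan and Raghavan [10] and Chouldechova [2]. The lower bound of Zhao and Gordon [15] vanishes at equal base rates, as does the unfairness budget in the accounting identity of Elzayn and Goldin [7]. Corbett-Davies et al. [3] show that many constraints lead to Pareto-dominated policies for almost every population, a conclusion that does not measure the size of the loss.

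Several papers do consider size. Pinzón et al. [12] construct populations in which equal opportunity permits only trivial accuracy. Goethals et al. [8] bound additive costs using the selection rate and the share of the smallest group, and they observe empirically that costs fall when noise is added to all groups.

The closest work is that of Bachmat and Livni Navon [1]. They show that equal opportunity can have an unbounded price, measured in true positives, even at equal base rates. Their setting has limited capacity and a predictor that finds high-risk individuals better in one group. We require equal AUCs, impose no capacity, and obtain matching upper and lower bounds as functions of the AUC.

Equal AUCs are known not to imply equal error rates at a given threshold [13]. To our knowledge, the resulting worst-case costs have not been determined before. Two simple ingredients below are classical. The upper bound for statistical parity is the probability-matching argument familiar from Cover and Hart [5], and the example for conditional statistical parity is a form of Simpson's paradox.

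## 3 Worst-case populations

In Sections 3–5, all groups have the same base rate $m$. Define
$$\lambda=\frac{c(1-m)}{(1-c)m},\qquad \mu=\min(1,\lambda),\qquad \Lambda=\max(\lambda,1/\lambda)=\lambda/\mu^2.$$
Dividing Eq. (1) by $(1-c)m$ gives the *normalized loss* $\sum_g w_g(\lambda\alpha_g+\beta_g)$, which has the same cost ratios. We now state our first main result.

**Theorem 3.1.** *Fix $c,m\in(0,1)$ and $A\in(1/2,1)$. For each constraint, let $\rho$ be the supremum of its cost ratio over populations in which every group has base rate $m$ and AUC $A$.*

1. *For statistical parity, $\rho\le1/\min(c,1-c)$, and $\rho$ tends to this bound as $A\to1$.*

2. *For predictive equality with tolerance $\delta\ge0$, let $B_\delta$ be the positive root of*
$$B\Big(\frac{\mu\varepsilon B}{\lambda}+\delta\Big)^2=\frac{4\varepsilon}{27\lambda}.\tag{2}$$
*Then $\rho\le1+B_\delta$. If $\varepsilon\le1/(2\Lambda^2)$, then also $\rho\ge B_\delta$. In that range, exact predictive equality therefore has*
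$$\Big(\frac{4\Lambda}{27\varepsilon}\Big)^{1/3}\le\rho\le1+\Big(\frac{4\Lambda}{27\varepsilon}\Big)^{1/3}.$$

3. *For conditional statistical parity, with the supremum also taken over the legitimate factors, $\rho=1/\varepsilon$.*

*The upper bounds hold for any number of groups. The lower bounds use two.*

We first outline the argument for predictive equality. The AUC fixes the area under $T_g$ but leaves its shape free, and a group's smallest loss can have any order between $\varepsilon$ and $\sqrt\varepsilon$. Take a majority whose loss has order $\varepsilon$. Add a minority of share $w$ that must accept either false positives at rate $s$ or false negatives at rate $\varepsilon/s$.

The single-threshold rule loses about $\varepsilon+ws$. A fair rule must either impose the false positive rate $s$ on everyone or lose about $w\varepsilon/s$ in the minority. With $s=\varepsilon^{2/3}$ and $w=\varepsilon^{1/3}$, the unconstrained loss has order $\varepsilon$ and both fair options have order $\varepsilon^{2/3}$. A supporting-line argument shows that no other shapes are substantially worse.

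**Lemma 3.2.** *Let $T$ be the curve of a group with AUC $A$. For any $\lambda>0$, let $R=\min_\alpha[\lambda\alpha+T(\alpha)]$, attained at $\alpha_0$, and let $\mu=\min(1,\lambda)$.*

*(a) Every pair $(\alpha,\beta)$ with $T(\alpha)\le\beta\le1-\alpha$ is attainable.*

*(b) For all $\alpha$ we have $\alpha+T(\alpha)\ge\varepsilon$, and so $R\ge\mu\varepsilon$. For $\alpha>0$ we have $T(\alpha)\le\varepsilon/(4\alpha)$.*

*(c) If $\alpha_0\le\phi\le1$, then $\lambda\phi+T(\phi)\le\big(1+\frac{\lambda\phi}{\mu\varepsilon}\big)R$.*

*(d) If $0<\phi<\alpha_0$, there is an $S\in(\phi,1]$ such that*
$$R\ge\lambda S\qquad\text{and}\qquad T(\phi)\le\min(1,\varepsilon/S)\,(1-\phi/S).$$
*Consequently, $\lambda\phi+T(\phi)\le\big(1+\frac{4\varepsilon}{27\lambda\phi^2}\big)R$.*

*Proof.* For (a), mix the best rule at false positive rate $\alpha$ with the constant rule $d=\alpha$.

For (b), convexity places $T$ below the polygonal line through $(0,1)$, $(\alpha,T(\alpha))$ and $(1,0)$. The area under that line is $(\alpha+T(\alpha))/2$, which proves the first claim.

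Next suppose $\alpha>0$ and $T(\alpha)>0$. Since $T(1)=0$, a supporting line to $T$ at $\alpha$ has the form $z\mapsto H(1-z/S)$, with $\alpha<S\le1$ and $0<H\le1$. The triangle under this line lies under $T$, so $HS\le\varepsilon$. Hence
$$T(\alpha)\le\min(1,\varepsilon/S)(1-\alpha/S)\le\frac{\varepsilon}{4\alpha}.\tag{3}$$

For (c), note that $T(\phi)\le T(\alpha_0)\le R$, and apply $R\ge\mu\varepsilon$.

For (d), optimality of $\alpha_0$ gives $T(\phi)\ge T(\alpha_0)+\lambda(\alpha_0-\phi)>0$. So Eq. (3) applies at $\phi$, and the supporting line there has slope $-H/S\le-\lambda$. Therefore
$$R\ge\min_{z\ge0}\big[\lambda z+H(1-z/S)_+\big]=\lambda S.$$
With $t=\phi/S$, we obtain
$$T(\phi)\le\frac{\varepsilon S}{\phi^2}\,t^2(1-t)\le\frac{4\varepsilon S}{27\phi^2}\le\frac{4\varepsilon R}{27\lambda\phi^2}.$$
Adding $\lambda\phi\le R$ finishes the proof. ∎

Our lower bounds use one family of groups. For $s\in[\varepsilon,1]$, a group has *type $s$* if a fraction $s$ of its non-offenders and a fraction $\varepsilon/s$ of its offenders look identical, while the attributes of everyone else reveal their outcome. Such a group exists for every base rate, and it has
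$$T(\alpha)=\frac{\varepsilon}{s^2}(s-\alpha)_+,\qquad R=\min(\lambda s,\varepsilon/s).\tag{4}$$
The area under this curve is $\varepsilon/2$, so every type has AUC $A$.

We call a group *easy* if it has type $1$ when $\lambda\ge1$, or type $\varepsilon$ when $\lambda<1$. An easy group has two risk levels, and it attains the smallest possible value $R=\mu\varepsilon$.

*Proof of Theorem 3.1.* We begin with predictive equality. Write $B=B_\delta$ and $\phi=\mu\varepsilon B/\lambda$. Eq. (2) becomes
$$B=\frac{\lambda\phi}{\mu\varepsilon}=\frac{4\varepsilon}{27\lambda(\phi+\delta)^2}.\tag{5}$$

For the upper bound, move each group's false positive rate from its optimum $\alpha_0$ to the nearest point of $[\min(\phi,1),\,\phi+\delta]$, and use the best rule at that rate. The resulting rates differ by at most $\delta$. By Eq. (5) and parts (c) and (d) of Lemma 3.2, each group's loss is multiplied by at most $1+B$.

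For the lower bound we may assume $B>1$, since cost ratios are at least one. Set
$$s=\tfrac32(\phi+\delta),\qquad w=\frac{\lambda s^2}{\varepsilon}=\frac1{3B}.$$
We check that $s\in[\varepsilon,1]$. First, $s^2=\varepsilon/(3\lambda B)\le\Lambda\varepsilon\le1$. Second, $B^3\le B_0^3=4\Lambda/(27\varepsilon)$, so $(3\lambda B\varepsilon)^3\le4\Lambda^4\varepsilon^2\le1$. This gives $s^2\ge\varepsilon^2$.

Take an easy group of share $1-w$ and a group of type $s$ and share $w$. The smallest normalized loss is at most
$$\mu\varepsilon+w\lambda s=\frac{\lambda\phi}{B}+\frac{\lambda(\phi+\delta)}{2B}=\frac{\lambda(s-\delta)}{B}.$$
Now consider a fair rule, and let $\alpha$ be its false positive rate in the second group. Both groups have false positive rate at least $\alpha-\delta$. By Eq. (4), the rule's normalized loss is at least
$$\lambda(\alpha-\delta)+\frac{w\varepsilon}{s^2}(s-\alpha)_+=\lambda(\alpha-\delta)+\lambda(s-\alpha)_+\ge\lambda(s-\delta).$$
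The cost ratio is therefore at least $B$.

We turn to statistical parity. The rule $d=p$ detains a fraction $m$ of every group, and its loss is $\mathbb E[p(1-p)]$. The upper bound follows because
$$L(d^*)=\mathbb E\min\{c(1-p),(1-c)p\}\ge\min(c,1-c)\,\mathbb E[p(1-p)].$$

For the limit we may assume $c\le1/2$. Indeed, replacing $(Y,d,c)$ by $(1-Y,1-d,1-c)$ preserves loss, AUC and statistical parity. Take an easy group of share $1-c$ and a group of type $s=\varepsilon^{3/4}$ and share $c$. Put
$$a=(1-m)s,\qquad b=m\varepsilon/s,\qquad \kappa=\frac{b}{a+b}.$$
As $\varepsilon\to0$, we have $\kappa\to1$ and $L(d^*)\le c^2a+O(\varepsilon)=(1+o(1))c^2a$.

Suppose a rule detains a fraction $m+z$ of both groups. In either group, the fractions $P=(1-m)\alpha$ and $N=m\beta$ of false positives and false negatives satisfy $P-N=z$. So the easy group has loss at least $cz_+$.

In the other group, the loss is $cP+(1-c)N=N+cz$. Eq. (4) gives $P/a+N/b\ge1$, and hence $N\ge\kappa(a-z)$. Thus
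$$L(d)\ge(1-c)cz_++c\big[\kappa(a-z)+cz\big].$$
Once $\kappa\ge c$, the right side is minimized at $z=0$, where it equals $c\kappa a$. The cost ratio is at least $(1-o(1))/c$.

Finally, consider conditional statistical parity. Constant rules satisfy it, and the better of $d=0$ and $d=1$ has normalized loss $\mu$. Lemma 3.2(b) then gives $\rho\le1/\varepsilon$.

For equality, take two easy groups of equal size, with attributes determined by group and risk level. Let $\ell=1$ for high-risk members of the first group and low-risk members of the second, and let $\ell=0$ for everyone else. The constraint forces $d$ to depend on $\ell$ alone. Both levels of $\ell$ have base rate $m$, so the overall false positive and false negative rates of $d$ sum to one. Its normalized loss is at least $\mu$, while that of $d^*$ is $\mu\varepsilon$. ∎

A small group is necessary in the lower bound for predictive equality. If every share is at least $w$, raising all false positive rates to the largest one multiplies loss by at most $1/w$.

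The lower bounds also transfer to the measure reported in [4], which is crime by released defendants at a fixed detention rate. Write $V(d)=\mathbb E[Y(1-d)]$, so that $L(d)=V(d)+c(\mathbb E[d]-m)$. If a population has cost ratio $r$, then every fair rule that detains as many people as $d^*$ satisfies
$$V(d)-V(d^*)\ge(r-1)L(d^*)\ge(1-c)(r-1)V(d^*).$$

## 4 The cost of predictive equality

At moderate AUCs, the additive gap of one in Theorem 3.1 matters. We next close it over a range of parameters that includes every AUC when $c=m$.

**Proposition 4.1.** *Let $\rho$ be the worst-case ratio for exact predictive equality in Theorem 3.1, and suppose $c\ge m$. Let $v\in(0,1)$ be the unique root of*
$$\frac{(1-v)^2}{v^{3/2}}=\frac{2(\lambda-\varepsilon)}{\sqrt{\lambda\varepsilon}}.$$

1. *If $v\ge\lambda\varepsilon$, then $\rho=\dfrac{1+v}{v(3-v)}$. When $c=m$, this condition is equivalent to $A\ge5/6$.*
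2. *If $c=m$ and $A\le5/6$, then $\rho=\dfrac{2}{3-2A}$.*

*Proof.* Here $\lambda\ge1$. We impose a common false positive rate $\phi\in(0,1)$ and bound the ratio $(\lambda\phi+T(\phi))/R$ in each group.

Suppose $\alpha_0\le\phi$. Convexity and the inequality $\alpha_0+T(\alpha_0)\le1$ give
$$T(\phi)\le(1-\phi)\frac{T(\alpha_0)}{1-\alpha_0}\le(1-\phi)\big(\alpha_0+T(\alpha_0)\big)\le(1-\phi)R.$$
Since $R\ge\varepsilon$, the ratio is at most
$$h_0=1+\phi(\lambda-\varepsilon)/\varepsilon.$$

Suppose instead that $\alpha_0>\phi$. By Lemma 3.2(d), the ratio is at most
$$h(S)=\frac\phi S+\frac{\varepsilon(S-\phi)}{\lambda S^3}.$$
The derivative $h'(S)$ has the sign of $3\varepsilon\phi-2\varepsilon S-\lambda\phi S^2$, which decreases in $S>0$.

In case 1, take $s=\sqrt{v\varepsilon/\lambda}\in[\varepsilon,1)$ and $\phi=2s/(3-v)<s$. Then $h'(s)=0$, so $s$ maximizes $h$. Substitution gives $h(s)=(1+v)/(v(3-v))$, and the equation defining $v$ gives
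$$h_0=1+\frac{(1-v)^2}{v(3-v)}=h(s).$$
The left side of the defining equation decreases in $v$. So when $\lambda=1$, we have $v\ge\varepsilon$ exactly when $1-\varepsilon\ge2\varepsilon$, that is, when $A\ge5/6$.

In case 2, take $s=\varepsilon$ and $\phi=\varepsilon/(1+\varepsilon)$. Then $h_0=h(\varepsilon)=2/(1+\varepsilon)=2/(3-2A)$. The sign of $h'(\varepsilon)$ is that of $1-3\varepsilon\le0$, so $h(S)\le h(\varepsilon)$ for $S\ge\varepsilon$. If $S<\varepsilon$, Lemma 3.2 gives $T(\phi)\le1-\phi/\varepsilon$ and $R\ge\varepsilon$, and the ratio is again at most $h(\varepsilon)$. This proves both upper bounds.

For equality, use one group of type $1$ and one of type $s$. At false positive rate $\phi$, their ratios are exactly $h_0$ and $h(s)$. On $[0,s]$, their losses are linear in the false positive rate, with slopes $\lambda-\varepsilon>0$ and $\lambda-\varepsilon/s^2<0$. Choose the shares so that these slopes cancel. By convexity, $\phi$ is then an optimal common rate, and the cost ratio equals $h_0=h(s)$. ∎

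| Common AUC | Predictive equality | Share of the smaller group | Conditional statistical parity |
|---|---|---|---|
| 0.75 | 1.33 | 33% | 2 |
| 0.90 | 1.69 | 23% | 5 |
| 0.99 | 2.82 | 14% | 50 |
| 0.999 | 5.09 | 7% | 500 |

*Table 1: Worst-case cost ratios when $c=m$. The shares refer to the extremal population for predictive equality. If $c=m=1/2$, the ratio for statistical parity is at most 2 in every row.*

To illustrate the first row, let $c=m=0.2$. In a group containing two thirds of defendants, 10% have risk 1 and the rest have risk $1/9$. In the other group, 60% have risk $1/3$ and the rest have risk 0. Both groups have base rate 20% and AUC 0.75.

The single-threshold rule produces false positive rates of 0% and 50%. The best rule that equalizes these rates and detains the same number of people sets both to 20%. It increases crime by released defendants by 40%.

These extremal populations contain defendants whose outcomes are certain. Unbounded ratios do not depend on this feature, as the following Gaussian example shows.

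**Proposition 4.2.** *Fix $c,m,w\in(0,1)$ and positive numbers $\sigma_0\ne\sigma_1$ with $\sigma_0^2+\sigma_1^2=1$. Two groups have base rate $m$ and one real attribute. In group 1, the attribute is $N(0,\sigma_0^2)$ for non-offenders and $N(D_1,\sigma_1^2)$ for offenders. In group 2, which has share $w$, these laws are $N(0,1)$ and $N(D_2,1)$. Choose $D_1,D_2\ge0$ so that both AUCs equal $A$. As $A\to1$, the cost ratio of predictive equality tends to $1/\sqrt w$.*

*Proof.* Suitable $D_1$ and $D_2$ exist for $A$ near one, by continuity. Let $\Phi$ be the standard normal distribution function, and put $q=\Phi(-D_2/2)$. Since $\varepsilon=2\Phi(-D_2/\sqrt2)$, we have $q=\varepsilon^{1/2+o(1)}$.

For fixed $\nu>0$, the quantity $\nu\alpha+\beta$ is minimized in group 2 by the cutoff $D_2/2+(\ln\nu)/D_2$. By the usual Gaussian tail estimate, this cutoff gives
$$\alpha\sim q/\sqrt\nu,\qquad \beta\sim q\sqrt\nu,\qquad \nu\alpha+\beta\sim2q\sqrt\nu.\tag{6}$$

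We next show that the errors in group 1 are negligible on this scale. On the interval $[\sigma_0^2D_1,\sigma_0^2D_1+1]$, the density of its attribute given $Y=i$ is at least
$$e_i=\exp\big(-\sigma_i^2D_1^2/2-C(1+D_1)\big),$$
for a constant $C$. Either $d$ or $1-d$ has integral at least $1/2$ over this interval, so every rule has $\alpha\ge e_0/2$ or $\beta\ge e_1/2$. Thus $\varepsilon/2\ge e_0e_1/4$, which implies $D_1^2/2\ge(1-o(1))\ln(1/\varepsilon)$.

The cutoff $\sigma_0D_1/(\sigma_0+\sigma_1)$ makes both error rates in group 1 equal to
$$\Phi\Big(-\frac{D_1}{\sigma_0+\sigma_1}\Big)\le\varepsilon^{\tau-o(1)},\qquad \tau=\frac1{(\sigma_0+\sigma_1)^2}>\frac12.$$
Both rates are therefore $o(q)$.

By Eq. (6), the smallest normalized loss is asymptotic to $2wq\sqrt\lambda$. The smallest fair normalized loss is at least $\min_\alpha[\lambda\alpha+wT_2(\alpha)]$. Eq. (6) with $\nu=\lambda/w$ shows that this minimum is asymptotic to $2q\sqrt{w\lambda}$, and that the minimizing $\alpha$ has order $q$. At that rate $T_1(\alpha)=o(q)$, so the bound is asymptotically attained. Dividing the two losses gives the result. ∎

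If instead $\sigma_0=\sigma_1$, the two groups have the same ROC curve and predictive equality is free. Any fixed difference between the variances changes the limiting ratio from $1$ to $1/\sqrt w$.

## 5 The cost of public safety

A policymaker may prefer to keep the single-threshold rule, or to reduce its disparities without removing them. Theorem 3.1 prices this compromise.

Suppose $\varepsilon<1/\Lambda$. Between equally risky and equally predictable groups, the supremum of the gap in false positive rates under $d^*$ is
$$G=\sqrt{\varepsilon/\lambda}.$$
To see this, apply Lemma 3.2(b) at $\alpha=G/2$. It gives $\lambda\alpha_0\le R\le\lambda G$, so no group has false positive rate above $G$. Conversely, by Eq. (4), a group of type $1$ has $\alpha_0=0$, while a group of type $s\in[\varepsilon,G)$ has $\alpha_0=s$.

Now tolerate a fixed fraction $\theta>0$ of this gap, so that $\delta=\theta G$. Eq. (2) gives $B_\delta\le4/(27\theta^2)$. Since $\varepsilon/G\to0$, it also gives $B_\delta\to4/(27\theta^2)$ as $A\to1$. Hence
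$$\frac4{27\theta^2}-o(1)\le\rho\le1+\frac4{27\theta^2}.$$
The worst-case ratio stays bounded if one tolerates a fixed fraction of the largest possible disparity. Because $\rho$ is nonincreasing in $\delta$, the ratio diverges if the tolerated fraction tends to zero.

## 6 Classifying fairness criteria

Many other statistics have been proposed for equalization, including precision and overall accuracy. We now treat them together, and we no longer require equal base rates.

A *parity criterion* requires $M_g(\alpha_g,\beta_g)$ to be the same in all groups, for given real functions $M_g$ on $[0,1]^2$. The subscript allows the statistic to depend on the base rate. We call the criterion *regular* if three conditions hold.

- Each $M_g$ is twice continuously differentiable near $(0,0)$.
- Perfect decisions satisfy the criterion, meaning that $M_g(0,0)$ does not depend on $g$.
- The gradient $(a_g,b_g)$ of $M_g$ at $(0,0)$ is nonzero, and the sign of each coordinate (positive, negative or zero) does not depend on $g$.

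Nothing is assumed away from the origin. A statistic that is undefined elsewhere may be extended arbitrarily.

**Theorem 6.1.** *Fix $c$, a number of groups $k\ge2$, their base rates, and a regular parity criterion. Let $\rho$ be the supremum of the cost ratio over all group shares and all risk distributions with these base rates and common AUC $A$. As $A\to1$,*
$$\rho=\begin{cases}\Theta(1)&\text{if }a_gb_g<0,\\[2pt] \Theta\big((1-A)^{-1/3}\big)&\text{if }a_gb_g=0,\\[2pt] \Theta\big((1-A)^{-1/2}\big)&\text{if }a_gb_g>0.\end{cases}$$

When the signs are opposite, each group can offset one kind of error with the other, without reference to any other group. When they agree, errors in one group force comparable errors in all the others. In the remaining case, one might expect second-order terms to produce further exponents. They do not, because the relevant error rates have orders $\varepsilon^{2/3}$ and $\varepsilon^{1/3}$, and the square of the larger is comparable to the smaller.

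*Proof.* Constants may depend on $c$, the base rates and the criterion, but not on shares or risk distributions. Loss is within constant factors of
$$E=\sum_gw_g(\alpha_g+\beta_g),$$
so we work with $E$ and apply Lemma 3.2 with $\lambda=1$. Let $z_g$ be a point minimizing $\alpha+\beta$ in group $g$, with value $R_g$. Part (b) of the lemma gives $\varepsilon\le R_g\le\sqrt\varepsilon$.

We may assume $M_g(0,0)=0$. After negating all the $M_g$, or exchanging the two outcomes and the two decisions, we may also assume $a_g>0$. Choose a square $[0,r]^2$ on which every $M_g$ is twice continuously differentiable and $\partial_\alpha M_g\ge a_g/2$. If $b_g\ne0$, require also that $\partial_\beta M_g$ lie between $b_g/2$ and $2b_g$ there. By Lemma 3.2(a), near the origin we can increase either error rate and remain attainable. Put $\eta=\varepsilon^{1/3}$.

We first prove the upper bounds. Suppose $b_g<0$. We have $|M_g(z_g)|=O(R_g)$. Increase $\alpha_g$ if $M_g(z_g)$ is negative, and increase $\beta_g$ if it is positive, until $M_g=0$. The increase is $O(R_g)$, so the ratio is $O(1)$.

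Suppose $b_g>0$. All the values $M_g(z_g)$ are $O(\sqrt\varepsilon)$. Increase each $\alpha_g$ until $M_g$ reaches the largest of them. The increase is $O(\sqrt\varepsilon)$, which is $O(\varepsilon^{-1/2}R_g)$.

Suppose $b_g=0$. Then
$$M_g(\alpha,\beta)=a_g\alpha+O(\alpha^2+\beta^2).\tag{7}$$
Move each group to the point $(\eta^2,T_g(\eta^2))$. By parts (c) and (d) of the lemma, the coordinates of this point sum to at most $(1+1/\eta)R_g$. By part (b), $T_g(\eta^2)\le\eta/4$, so Eq. (7) gives $|M_g|=O(\eta^2)$ there. Increase each $\alpha_g$ until $M_g$ reaches the largest of these values. The further increase is $O(\eta^2)=O(R_g/\eta)$, and the ratio is $O(1/\eta)$.

For the lower bounds, only the cases $b_g\ge0$ need proof. Set $s=\sqrt\varepsilon$ if $b_g>0$, and $s=\eta^2$ if $b_g=0$. Give group 2 type $s$ and share $w=\varepsilon/s$, which is at most $1/2$ for small $\varepsilon$. Give the other groups type $1$ and equal shares. The smallest value of $E$ is then at most $\varepsilon+ws=2\varepsilon$.

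We claim that every fair rule has $E\ge\gamma s$, for a sufficiently small constant $\gamma\in(0,r)$. Suppose some fair rule does not. Group 1 has share at least $1/(2k)$, so $\alpha_1+\beta_1\le2k\gamma s$. Hence $M_1\le C\gamma s$ for small $\varepsilon$, where $C$ does not depend on $\gamma$. In group 2 we have $\alpha_2+\beta_2\le\gamma s/w\le\gamma$, so its error rates also lie in the square.

If $b_g>0$, Eq. (4) gives $\alpha_2+\beta_2\ge s$. Therefore
$$M_2\ge\tfrac12\min(a_2,b_2)\,s.$$
If $b_g=0$, then $\alpha_2+\beta_2\le\gamma\eta$, and Eq. (4) gives $\alpha_2\ge s(1-\beta_2/\eta)\ge(1-\gamma)s$. By Eq. (7),
$$M_2\ge\big(a_2(1-\gamma)-C'\gamma^2\big)s.$$
In both cases $M_2>M_1$ when $\gamma$ is small, which contradicts fairness.

The ratio for $E$ is thus at least $\gamma s/(2\varepsilon)$. This has order $\varepsilon^{-1/2}$ when $b_g>0$ and order $\varepsilon^{-1/3}$ when $b_g=0$. ∎

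| Statistic equalized | Gradient at perfect decisions | Worst-case order |
|---|---|---|
| Detention rate divided by base rate | $\big(\frac{1-m_g}{m_g},\,-1\big)$ | $1$ |
| False positive rate | $(1,\,0)$ | $(1-A)^{-1/3}$ |
| False negative rate | $(0,\,1)$ | $(1-A)^{-1/3}$ |
| Positive predictive value | $\big(-\frac{1-m_g}{m_g},\,0\big)$ | $(1-A)^{-1/3}$ |
| Negative predictive value | $\big(0,\,-\frac{m_g}{1-m_g}\big)$ | $(1-A)^{-1/3}$ |
| Accuracy | $\big(-(1-m_g),\,-m_g\big)$ | $(1-A)^{-1/2}$ |
| $F_1$ score | $\big(-\frac{1-m_g}{2m_g},\,-\frac12\big)$ | $(1-A)^{-1/2}$ |

*Table 2: Theorem 6.1 applied to common statistics. With equal base rates, the first row is statistical parity.*

Two further cases follow quickly. Equalized odds [9] has order $(1-A)^{-1/2}$. It implies parity of $\alpha+\beta$, which gives the lower bound, and every group can attain the point $(\sqrt\varepsilon/2,\sqrt\varepsilon/2)$, which gives the upper bound.

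Statistical parity with unequal base rates is not regular, and it has order $(1-A)^{-1}$. For groups of type $1$ and equal shares, the smallest loss is $O(\varepsilon)$, while equal detention rates keep some group's errors bounded away from zero. Constant rules and Lemma 3.2(b) give the matching upper bound.

## 7 Discussion

The tension that Corbett-Davies et al. found between equally risky groups persists when the groups are also equally predictable. Its size depends strongly on the constraint. Better predictions reduce the absolute loss of the best rule satisfying predictive equality, but they can reduce the loss of the single-threshold rule much faster. An audit showing equal base rates and equal, high AUCs therefore does not show that equalizing false positive rates is cheap relative to the errors that remain.

The upper bounds provide guarantees in the other direction. For equally risky and equally predictable groups, they limit the cost of predictive equality using only the base rate, the AUC and the threshold. Theorem 6.1 also identifies the regular criteria whose relative cost stays bounded as predictions improve. Detention in proportion to base rates is one of them.

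Our analysis has several limits. The bounds are worst-case statements, and a particular jurisdiction may be far from the worst case. The separation between statistical parity and predictive equality is established only at high accuracy. We have not determined the exact worst case for statistical parity at a fixed AUC, or for predictive equality outside the range of Proposition 4.1. Finally, like immediate utility, our measure of loss takes the recorded outcome at face value and omits long-term effects. Either consideration could justify a constraint whose cost ratio is large.

## References

[1] E. Bachmat and I. Livni Navon. 2026. Fairness in limited resource prediction-driven decisions. arXiv:2602.23026.

[2] A. Chouldechova. 2017. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data* 5(2).

[3] S. Corbett-Davies, J. Gaebler, H. Nilforoshan, R. Shroff, and S. Goel. 2023. The measure and mismeasure of fairness. *Journal of Machine Learning Research* 24.

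[4] S. Corbett-Davies, E. Pierson, A. Feller, S. Goel, and A. Huq. 2017. Algorithmic decision making and the cost of fairness. *KDD*. arXiv:1701.08230.

[5] T. Cover and P. Hart. 1967. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13(1).

[6] W. Dieterich, C. Mendoza, and T. Brennan. 2016. COMPAS risk scales: Demonstrating accuracy equity and predictive parity. Northpointe technical report.

[7] H. Elzayn and J. Goldin. 2026. An accounting identity for algorithmic fairness. arXiv:2601.20217.

[8] S. Goethals, E. Delaney, B. Mittelstadt, and C. Russell. 2024. Resource-constrained fairness. arXiv:2406.01290.

[9] M. Hardt, E. Price, and N. Srebro. 2016. Equality of opportunity in supervised learning. *NIPS*.

[10] J. Kleinberg, S. Mullainathan, and M. Raghavan. 2017. Inherent trade-offs in the fair determination of risk scores. *ITCS*.

[11] A. Menon and R. Williamson. 2018. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*.

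[12] C. Pinzón, C. Palamidessi, P. Piantanida, and F. Valencia. 2022. On the impossibility of non-trivial accuracy in presence of fairness constraints. *AAAI*.

[13] R. Vogel, A. Bellet, and S. Clémençon. 2021. Learning fair scoring functions: Bipartite ranking under ROC-based fairness constraints. *AISTATS*.

[14] X. Zeng, E. Dobriban, and G. Cheng. 2022. Bayes-optimal classifiers under group fairness. arXiv:2202.09724.

[15] H. Zhao and G. Gordon. 2022. Inherent tradeoffs in learning fair representations. *Journal of Machine Learning Research* 23.
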